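# Exact Recovery of the CP Rank of Noisy and Incomplete Tensors by Empirical Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayesian tensor factorization is usually run with too many components, in the expectation that maximizing the evidence lower bound (ELBO) over the prior scales will switch off the superfluous ones. For fully observed matrices this is a theorem, whose proof rests on the singular value decomposition. For tensors, the support has been experimental. We prove it for $N\times\cdots\times N$ tensors of every order $k\ge3$, with Gaussian factors, unknown noise variance, and entries observed with probability $p\ge(\log N)^2/N$. Under explicit conditions on the signal strengths, with probability tending to one, every global maximizer of the ELBO keeps as many components as the true CP rank and sets all other scales exactly to zero. For fixed $p$ and comparable components, the required strength is optimal up to a constant factor among all procedures. The proof shows that a superfluous component gains almost nothing in marginal likelihood, while it enlarges the error of the mean-field approximation by a definite amount.

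## 1 Introduction

The canonical polyadic (CP) decomposition writes a tensor as a sum of rank-one terms and is a basic latent factor model for multiway data (Kolda and Bader, 2009). The number of terms is rarely known, and choosing it is harder when the entries are noisy or missing. Automatic relevance determination (Neal, 1996; Tipping, 2001) gives each term its own prior scale and estimates the scales from the data. Since the marginal likelihood of a multilinear model is intractable, one maximizes a mean-field ELBO in its place.

**Automatic rank determination.** Bishop (1999) used this approach for principal component analysis, Babacan et al. (2012) for matrix completion, and Zhao et al. (2015) for incomplete tensors. In the experiments of Zhao et al., the surviving components match the true CP rank even when most entries are missing. The objective contains no penalty on the number of components, so it is not obvious why this should happen.

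**Existing guarantees.** Nakajima and Sugiyama (2011) analyzed pruning in variational matrix factorization and named tensors as a next step. Nakajima et al. (2013) showed that, for a fully observed matrix, the global optimum thresholds the singular values. Nakajima et al. (2015) combined this formula with random matrix theory to prove exact rank recovery with unknown noise variance, which is the closest result to ours. Other work bounds the estimation error without identifying the rank. This includes Suzuki (2015) for Bayesian tensor estimators, Alquier and Ridgway (2020) and Chérief-Abdellatif (2019) for tempered variational approximations, and Chen et al. (2026) for penalized CP decompositions. To our knowledge, no rank recovery guarantee is available for variational Bayes on tensors of order three or more, even without missing entries.

**Two obstacles.** The matrix argument does not carry over. Tensors have no singular value decomposition, and CP components can nearly cancel one another (de Silva and Lim, 2008), so the objective does not separate into scalar problems. Crude complexity bounds do not suffice either. A superfluous component gains order $N$ in fit and pays order $N$ in Kullback–Leibler (KL) divergence, and there is no penalty constant to enlarge.

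**Problem and setting.** We ask whether the global maximizers of the untempered ELBO have the right number of nonzero scales when the dimension grows and the rank is fixed. Wang and Stephens (2021) observed that the ELBO is conservative in choosing between rank zero and rank one, since it is exact for the former and a lower bound for the latter. We make this observation quantitative at every rank.

**Contributions.**

1. We show that, for arbitrary data, each scale at a global maximizer is either zero or bounded below explicitly (Theorem 2.1).
2. We bound the gap between the log marginal likelihood and the ELBO. It is small for the true model and large whenever a weak component is active (Propositions 3.1 and 3.3).
3. We deduce exact recovery of the CP rank (Theorem 3.1). For complete tensors, this extends to deterministic orthogonal factors (Corollary 3.1).

## 2 Setting

### 2.1 Model and Evidence

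Fix an order $k\ge3$. Each index $\omega\in[N]^k$ belongs to the observed set $\Omega$ independently with probability $p$. The expected number of observations in a slice $\{\omega:\omega_j=i\}$ is $\Delta=pN^{k-1}$.

The model has factor matrices $A=(A^1,\dots,A^k)$, where $A^j\in\mathbb R^{N\times H}$ has entries $a^j_{ih}$ and columns $a^j_h$. Under the prior $\gamma$, all entries are independent standard Gaussians. For scales $s\in[0,\infty)^H$ and noise level $\sigma>0$,

$$
\Theta_\omega=\sum_{h=1}^H\sqrt{s_h/\Delta}\,\prod_{j=1}^k a^j_{\omega_jh},\qquad Y_\omega=\sigma(\Theta_\omega+\varepsilon_\omega)\quad(\omega\in\Omega),\tag{1}
$$

with independent standard Gaussian $\varepsilon_\omega$. This is a reparameterization of the usual model, in which column $h$ has prior variance $(\sigma^2s_h/\Delta)^{1/k}$ in every mode. The scale $s_h$ is the signal-to-noise ratio of component $h$ summed over one slice. Given $\Omega$, we write $P_{s,\sigma}$ for the law of $Y$ and $Z_{s,\sigma}=Z_{s,\sigma}(Y)$ for its density, the *evidence*.

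The data follow (1) with $\sigma=1$ and scales $s^*_1\ge\dots\ge s^*_r>0$, the others being zero. The procedure knows none of $r$, $s^*$ and $\sigma$. We let $N\to\infty$ with $k$ and $r\ge0$ fixed. The quantities $H$, $p$ and $s^*$ may depend on $N$, subject to

$$
\max(r,1)\le H\le\sqrt N,\qquad p\ge(\log N)^2/N,\qquad s_1^*\le\Delta\log N.\tag{2}
$$

In particular $\Delta\ge N$, and any fixed signal-to-noise ratio per entry is allowed. We set $Z_*=Z_{s^*,1}$ and $\Lambda=\log(3+s_1^*)$.

Positive constants $c,C$ depend only on $k$ and $r$ and may change from line to line. We write $\tilde O(x)$ for a quantity bounded in absolute value by $x(\log N)^C$, and "whp" for "with probability tending to one". All statements are for large $N$. For a set of indices $S$, $\|X\|_S^2=\sum_{\omega\in S}X_\omega^2$.

We call $\Omega$ *regular* if every fibre (a set on which all coordinates but one are fixed) contains at most $2pN$ observations, and

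$$
|\langle \mathbf 1_\Omega-p,\;x^1\otimes\dots\otimes x^k\rangle|\le\sqrt{pN}\,(\log N)^k\prod_j\|x^j\|_2\quad\text{for all }x^j\in\mathbb R^N.\tag{3}
$$

Regularity holds whp. The first property follows from Chernoff's bound. The second follows from Zhou and Zhu (2021), who prove that for $p\ge c\log N/N$ the spectral norm of $\mathbf 1_\Omega-p$ is $O(\sqrt{pN}\log^{k-2}N)$ whp. A regular $\Omega$ has $|\Omega|=(1+o(1))N\Delta$ and at most $2\Delta$ observations per slice.

### 2.2 Empirical Variational Bayes

For any distribution $q$ of $A$, the ELBO is

$$
\mathcal L(q,s,\sigma)=-\frac{|\Omega|}2\log(2\pi\sigma^2)-\frac12\mathbb E_q\|Y/\sigma-\Theta\|_\Omega^2-\mathrm{KL}(q\,\|\,\gamma).\tag{4}
$$

It is at most $\log Z_{s,\sigma}$, with equality at the posterior. We consider two variational families. In both, the $kN$ rows of the factor matrices are independent Gaussian vectors. Their $H\times H$ covariances are either unrestricted, as in Zhao et al. (2015), or diagonal. Every result below holds for both.

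A *maximizer* is a global maximizer $(\hat q,\hat s,\hat\sigma)$ of (4) over the chosen family, $s\in[0,\infty)^H$ and $\sigma\ge1/N$. The hyperparameters are thus point estimates, as in Nakajima et al. (2015). The floor on $\sigma$ ensures existence, and we will see that whp it is not attained. Component $h$ is *active* if $\hat s_h>0$.

### 2.3 Structure of the Maximizers

Fix a maximizer and an active component $h$, and write $s=\hat s_h$. Under $\hat q$, let $\alpha^j_i=\mathbb E(a^j_{ih})^2$, and let $v^j_i$ be the conditional variance of $a^j_{ih}$ given the rest of its row. Set

$$
\tau^j_i=\frac s\Delta\sum_{\omega\in\Omega:\,\omega_j=i}\ \prod_{l\ne j}\alpha^l_{\omega_l},\qquad W=\frac s\Delta\sum_{\omega\in\Omega}\prod_j\alpha^j_{\omega_j}.
$$

**Lemma 2.1.** *If $\Omega\neq\emptyset$, a maximizer exists. Every active component of every maximizer satisfies*

$$
v^j_i=\frac1{1+\tau^j_i},\qquad\sum_i\alpha^j_i=N,\qquad W\ge\sum_{j,i}\log(1+\tau^j_i),\qquad s\le\Delta e^{2\mathrm{KL}(\hat q\|\gamma)}.
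$$

The third relation says that deleting the component does not improve the objective. Zhang and Randrianarisoa (2026) likewise combine the covariance equations with a comparison to a pruned competitor to obtain exact pruning in linear networks. Here, a small component spread over many coordinates has $W\approx Ns$, while the right-hand side is about $kNs$. It can therefore survive only by concentrating on a few entries, and the next result limits this possibility.

**Theorem 2.1.** *If $\Omega$ is regular, then for all data $Y$, every active component of every maximizer has $\hat s_h\ge p^{1/k}/(16k)$.*

Both proofs are in Appendix A.

## 3 Rank Recovery

### 3.1 The Variational Gap

We compare models through their evidence. When all true components are strong, the mean-field approximation loses little at the true hyperparameters.

**Proposition 3.1.** *Let $N^{-2/5}\le\delta\le1/2$, and suppose that $r=0$ or $s_r^*\ge C\Lambda^C/\delta^2$. Whp there is a $q$ with diagonal covariances such that*

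$$
\mathcal L(q,s^*,1)\ge\log Z_*-C\delta N\qquad\text{and}\qquad\mathcal L(q,s^*,1)\ge-\tfrac12|\Omega|(\log2\pi+1.1).
$$

No other hyperparameters have much larger evidence, and those with too many strong components, or too few components, have much smaller evidence. Given $(s,\sigma)$, let $u_1\ge u_2\ge\cdots$ be the ordered values of $\sigma^2s_h$, followed by zeros. Let $\mathcal R$ be the set where $\sigma\in[1/N,2]$ and each $s_h$ lies in $\{0\}\cup[1/N,\exp(N^{k+2})]$.

**Proposition 3.2.** *Suppose that $r=0$ or $s_r^*\ge C\Lambda^C$. Whp, the following holds for all $(s,\sigma)\in\mathcal R$ with $\log Z_{s,\sigma}\ge-N^{k+1}$.*

1. *$\log Z_{s,\sigma}\le\log Z_*+\tilde O(\sqrt N)$.*
2. *If $\log Z_{s,\sigma}\ge\log Z_*-cN$, then $u_1\le C(1+s_1^*)$, $u_{r+1}\le C\Lambda^C$, and at least $r$ scales are nonzero.*

Weak superfluous components are not excluded by this comparison. They are excluded by the mean-field approximation, which ignores the dependence that the residual induces between the modes. A *large box* is a set $I=I_1\times\dots\times I_k$ with $|\Omega\cap I|\ge|\Omega|/2$.

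**Proposition 3.3.** *Let $\Omega$ be regular. Consider a maximizer whose residual $\rho=Y/\hat\sigma-\mathbb E_{\hat q}\Theta$ satisfies $\|\rho\|^2_{\Omega\cap I}\ge N\Delta/20$ on every large box. For each $h$ with $\hat s_h\le N^{1/(2k)}$,*

$$
\log Z_{\hat s,\hat\sigma}-\mathcal L(\hat q,\hat s,\hat\sigma)\ge cN\frac{\hat s_h}{(1+\hat s_h)^k}.
$$

This term is analogous to the correction of Thouless, Anderson and Palmer (1977). Omitting that correction can produce spurious structure at fixed hyperparameters (Ghorbani et al., 2019). Here the omission penalizes superfluous components.

### 3.2 Exact Recovery

By Theorem 2.1 and Proposition 3.2, a superfluous active component has a scale between $cp^{1/k}$ and $C\Lambda^C$. It then creates a larger gap than that of the true model, with almost no gain in evidence to compensate.

**Theorem 3.1.** *There is a constant $C_0=C_0(k,r)$ with the following property. Assume (2), and suppose that $r=0$ or*

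$$
s_r^*\ge C_0\,p^{-2/k}\,\bigl(\log(3+s_1^*)\bigr)^{C_0}.\tag{5}
$$

*Then whp every maximizer has exactly $r$ active components.*

**Corollary 3.1.** *Let $p=1$ and $1\le r\le H\le\sqrt N$, and let $s^*$ be fixed and satisfy (5). The conclusion of Theorem 3.1 also holds for*

$$
Y=\sum_{h=1}^r\sqrt{Ns_h^*}\;x^1_h\otimes\dots\otimes x^k_h+\varepsilon,
$$

*where $x^j_1,\dots,x^j_r$ are arbitrary deterministic orthonormal vectors for each $j$.*

The proofs for this section are in Appendix B.

If $p$ is fixed and $s_1^*/s_r^*$ is bounded, (5) only asks that $s_r^*$ exceed a constant. No procedure can dispense with such a condition. Montanari et al. (2014, Theorem 6) consider a complete tensor $\lambda\sqrt N\,x^1\otimes\dots\otimes x^k+\varepsilon$ with uniformly random unit factors. They show that its total variation distance to pure noise vanishes for $\lambda$ below a constant $\lambda_k>0$. Adding $r-1$ independent components and deleting entries cannot increase this distance. Since the norms of Gaussian factors concentrate, ranks $r$ and $r-1$ are indistinguishable for fixed $s_r^*<p\lambda_k^2$.

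*Table 1: Rank determination for tensors of order $k\ge3$.*

| Sampling rate | Signal | Outcome |
|---|---|---|
| $p$ fixed | fixed $s_r^*<p\lambda_k^2$ | No consistent procedure |
| $p$ fixed | comparable strengths above a constant | Exact recovery |
| $p\ge(\log N)^2/N$ | $s_h^*/\Delta$ fixed and positive for $h\le r$ | Exact recovery |
| $p\ge(\log N)^2/N$ | pure noise | No active component |

## 4 Discussion

Empirical variational Bayes determines the CP rank without tempering, a penalty on the rank, or a threshold on the fitted scales. Two features of the mean-field objective are responsible. Active components cannot be arbitrarily small, and weak components are poorly approximated.

We have not identified the sharp constant in (5), and we do not claim that its dependence on $p$ is optimal. Our assumptions exclude correlated factors, sampling with fewer than one observation per fibre, and signal-to-noise ratios per entry above $\log N$. The theorem also says nothing about reaching a maximizer by coordinate ascent. At the weakest strengths it covers, no polynomial-time detection algorithm is known (see Richard and Montanari, 2014), so an algorithmic version would presumably need stronger signals.

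## Appendix A. Supplementary Material for Section 2

For $q$ in either family and a fixed column $h$, we can write

$$
a^j_{ih}=m^j_i+\sqrt{v^j_i}\,\xi^j_i,\tag{6}
$$

where $m^j_i$ is an affine function of the rest of the row. The $\xi^j_i$ are independent standard Gaussians, independent of all other columns.

### A.1 Proof of Lemma 2.1

Since $\sigma\ge1/N$, the quantities $\sigma$, $\mathrm{KL}(q\|\gamma)$ and $\mathbb E_q\|\Theta\|_\Omega^2$ are bounded on each superlevel set of (4). The KL bound confines $q$ to a compact set of nondegenerate Gaussians. For $\omega\in\Omega$, Cauchy–Schwarz gives

$$
\mathbb E\Theta_\omega^2\ge\Bigl(\mathbb E\Bigl[\Theta_\omega\prod_j\xi^j_{\omega_j}\Bigr]\Bigr)^2=\frac{s_h}\Delta\prod_jv^j_{\omega_j},
$$

so the scales are bounded too. A maximizer exists by continuity.

The covariance $V$ of row $i$ in mode $j$ enters (4) through $-\frac12\operatorname{tr}((I+T)V)+\frac12\log\det V$. Here $T\succeq0$ is determined by the scales and the other modes, and $T_{hh}=\tau^j_i$. Stationarity gives $V^{-1}=I+T$, or $V^{-1}=I+\operatorname{diag}T$ in the diagonal family. In both cases $v^j_i=1/(V^{-1})_{hh}=1/(1+\tau^j_i)$.

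Multiplying $a^j_h$ by $t$ and dividing $s$ by $t^2$ preserves the law of $\Theta$. It changes the KL term by $\frac12(t^2-1)\sum_i\alpha^j_i-N\log t$. Stationarity at $t=1$ gives $\sum_i\alpha^j_i=N$.

As a function of $\sqrt{s_h}$, the ELBO is a concave quadratic with leading coefficient $-W/(2s)$, maximized at $\sqrt s>0$. Setting $s_h=0$ therefore lowers it by exactly $W/2$. We may then replace column $h$ in every mode by independent standard Gaussians without affecting the likelihood term. By the chain rule, the KL term decreases by

$$
\frac12\sum_{j,i}(\alpha^j_i-1-\log v^j_i)=\frac12\sum_{j,i}\log(1+\tau^j_i).
$$

This decrease is at most $W/2$ by optimality. It is also at most $\mathrm{KL}(\hat q\|\gamma)$, since the new KL term is nonnegative. Finally, any $\omega\in\Omega$ gives $\tau^1_{\omega_1}\ge(s/\Delta)\prod_{l\ge2}v^l_{\omega_l}$. Hence $s/\Delta\le\prod_j(1+\tau^j_{\omega_j})\le e^{2\mathrm{KL}(\hat q\|\gamma)}$. ∎

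### A.2 Proof of Theorem 2.1

Put $e^j_i=\alpha^j_i-v^j_i\ge0$. Lemma 2.1 and the bound on fibres give

$$
n_j:=\sum_ie^j_i=\sum_i(1-v^j_i)=\sum_i\tau^j_iv^j_i\le\sum_i\tau^j_i\le\frac s\Delta\,2pN\cdot N^{k-1}=2sN.
$$

For $J\subseteq[k]$, let $M_J=\sum_{\omega\in\Omega}\prod_{j\in J}e^j_{\omega_j}\prod_{j\notin J}v^j_{\omega_j}\ge0$. Expanding $\alpha=v+e$ gives

$$
W=\frac s\Delta\sum_JM_J,\qquad\sum_jn_j=\frac s\Delta\sum_J(k-|J|)M_J.
$$

Since $\log(1+\tau)\ge\tau/(1+\tau)$, Lemma 2.1 implies $W\ge\sum_jn_j$. Comparing coefficients, $M_{[k]}\ge(k-1)M_\emptyset\ge2M_\emptyset$.

On the one hand, $M_{[k]}\le\prod_jn_j\le(2sN)^k$. On the other, $\prod_jv^j\ge1-\sum_j(1-v^j)$ gives

$$
M_\emptyset\ge|\Omega|-2\Delta\sum_jn_j\ge N\Delta\,(3/4-4ks).
$$

If $s\le1/(16k)$, it follows that $(2sN)^k\ge N\Delta=pN^k$. Thus $s\ge\min\{1/(16k),\,p^{1/k}/2\}$, which proves the claim. ∎

## Appendix B. Supplementary Material for Section 3

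Let $\Omega$ be regular, let $\|x^j\|_2^2=\tilde O(N)$, and write $\bar x^j$ for the average entry of $x^j$. Then (3) and $\Delta\ge N$ imply

$$
\sum_i\Bigl(\frac1\Delta\sum_{\omega\in\Omega:\,\omega_1=i}\prod_{l\ge2}x^l_{\omega_l}-\prod_{l\ge2}\bar x^l\Bigr)^2=\tilde O(1),\tag{7}
$$

$$
\frac1\Delta\sum_{\omega\in\Omega}\prod_jx^j_{\omega_j}=N\prod_j\bar x^j+\tilde O(\sqrt N).\tag{8}
$$

We also use

$$
\tilde O(s_1^*/\Delta)\le C\Lambda^C.\tag{9}
$$

Indeed, the left side tends to zero if $s_1^*\le\sqrt N$. Otherwise $s_1^*/\Delta\le\log N\le2\Lambda$.

### B.1 Proof of Proposition 3.1

For $r=0$, take $q=\gamma$. Let $r\ge1$. In this proof we write $s=s^*$, and $A,\Theta$ denote the $r$ true columns and the true tensor. The remaining columns keep their prior. Let $f(Y\mid A)$ be the likelihood, and put

$$
F=\log f(Y\mid A)-\frac{kN}2\sum_{h\le r}\log s_h.
$$

Step 1 constructs $q$ with $\mathcal L(q,s,1)\ge F-C\delta N$. This gives the second claim, since $\|\varepsilon\|^2_\Omega=(1+o(1))|\Omega|$ whp. Steps 2 and 3 prove $\log Z_*\le F+C\delta N$, which gives the first.

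Whp the entries of $A$ are $\tilde O(1)$ and $(A^j)^\top A^j=NI+\tilde O(\sqrt N)$. Note that $\tilde O(\sqrt N)=o(\delta N)$.

**Step 1: a lower bound on the ELBO.** Define

$$
g^j_{ih}=\Delta^{-1/2}\sum_{\omega\in\Omega:\,\omega_j=i}\varepsilon_\omega\prod_{l\ne j}a^l_{\omega_lh}.
$$

Given $(A,\Omega)$ and for fixed $j$, the rows of $g^j$ are independent centred Gaussians. Their covariances are $\tilde O(1)$ and average to $I+\tilde O(N^{-1/2})$ by (8). Gaussian tails and Chebyshev's inequality show that whp the entries of $g^j$ are $\tilde O(1)$, and the $2r$ vectors $a^j_h,g^j_h$ have Gram matrix $NI+\tilde O(\sqrt N)$.

Let $q$ be the law of $\tilde a^j_h=a^j_h+(g^j_h+\xi^j_h)/\sqrt{s_h}$, where the $\xi^j_h$ are fresh standard Gaussian vectors. Let $\tilde\Theta$ be the resulting tensor. Then

$$
\mathrm{KL}(q\|\gamma)=\frac{kN}2\sum_h\log s_h+O(N/s_r)+\tilde O(\sqrt N).
$$

Expand $\tilde\Theta-\Theta$ over $h$ and the nonempty set $J$ of perturbed modes. The coefficients are $\Delta^{-1/2}s_h^{(1-|J|)/2}\le\Delta^{-1/2}$, so (8) gives

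$$
\mathbb E_q\|\tilde\Theta-\Theta\|_\Omega^2=N\sum_h\sum_{J\ne\emptyset}2^{|J|}s_h^{1-|J|}+\tilde O(\sqrt N)=2krN+O(\delta N).
$$

Write $\mathbb E_q\tilde\Theta-\Theta=E_1+E_2$, where $E_1$ collects the terms with $|J|=1$. We have

$$
\langle\varepsilon,E_1\rangle_\Omega=\sum_{j,h}\|g^j_h\|^2=krN+\tilde O(\sqrt N),\qquad\|E_2\|_\Omega^2\le CN/s_r.
$$

Given $(A,\Omega)$, the tensor $E_2$ depends on $\varepsilon$ only through its projection $\Pi\varepsilon$ on a subspace of dimension at most $krN$. Whp $\|\Pi\varepsilon\|\le C\sqrt N$. Conditionally on $\Pi\varepsilon$, the variable $\langle\varepsilon-\Pi\varepsilon,E_2\rangle_\Omega$ is centred Gaussian with variance at most $\|E_2\|_\Omega^2$. Hence $|\langle\varepsilon,E_2\rangle_\Omega|\le CN/\sqrt{s_r}\le C\delta N$ whp.

The terms $krN$ now cancel in

$$
\mathcal L(q,s,1)=\log f(Y\mid A)+\langle\varepsilon,E_1+E_2\rangle_\Omega-\tfrac12\mathbb E_q\|\tilde\Theta-\Theta\|^2_\Omega-\mathrm{KL}(q\|\gamma),
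$$

and we obtain $\mathcal L(q,s,1)\ge F-C\delta N$.

**Step 2: a preliminary estimate of the factors.** Let $\pi$ be any probability density for $A$ built from $(\Omega,Y)$ and auxiliary variables that are conditionally independent of $A$ given $(\Omega,Y)$. The ratio of $\pi(A)$ to the posterior density at $A$ has expectation at most one. By Markov's inequality, whp,

$$
\frac{\pi(A)}{\gamma(A)}\le N\,\frac{f(Y\mid A)}{Z_*}.\tag{10}
$$

We construct a concentrated $\pi$ by sample splitting and debiasing, a standard device in matrix completion (Xia and Yuan, 2021).

Realize $\Omega=\Omega'\cup\Omega''$ with independent masks of rates $p'=\delta p$ and $p''$, where $(1-p')(1-p'')=1-p$. Then $(1-\delta)p\le p''\le p$. With fresh standard Gaussian noise $\varepsilon'$, put

$$
Y'=Y+\varepsilon'\ \text{ on }\Omega',\qquad Y''=Y-\mathbf 1_{\Omega'}\varepsilon'\ \text{ on }\Omega''.
$$

Given the masks, the two noise arrays are independent. Draw $A'$ from the posterior given $D'=(\Omega',Y')$, let $\Theta'$ be its tensor, and put $E=\Theta-\Theta'$. The pair $(A',D')$ has the law of $(A,D')$. In particular, $A'$ is standard Gaussian and independent of $\Omega'$.

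Let $f_A$ and $\bar f$ be the conditional and marginal densities of $D'$. Apply (10) to the posterior given $D'$, and use $\log Z_*\ge F-C\delta N$ from Step 1. Whp $f_A(D')\le e^b\bar f(D')$ with $b=CN\Lambda$, and the same holds for $A'$. On this event, the joint density of $(A,A',D')$ satisfies

$$
\gamma(A)\gamma(A')\,\frac{f_Af_{A'}}{\bar f}\le e^b\,\gamma(A)\gamma(A')\sqrt{f_Af_{A'}}.
$$

As in Hellinger arguments for posterior consistency (Walker and Hjort, 2001), we integrate over the data:

$$
\int\sqrt{f_Af_{A'}}=\prod_\omega\bigl(1-p'+p'e^{-E_\omega^2/16}\bigr)\le\exp\Bigl(-p'\sum_\omega\frac{E_\omega^2}{16+E_\omega^2}\Bigr).
$$

Thus $p'\sum_\omega E_\omega^2/(16+E_\omega^2)\le2b$ whp. Since $\|E\|_\infty^2\le C\Lambda^C$ whp by (9),

$$
p\|E\|_F^2\le CN\Lambda^C/\delta.\tag{11}
$$

Let $B\in\mathbb R^{N^{k-1}\times r}$ have columns $a^2_h\otimes\dots\otimes a^k_h$, and define $B'$ likewise from $A'$. Put $S=\operatorname{diag}(s_1,\dots,s_r)$ and $Q=N^{1-k}B'^\top B$. The first unfolding of $\Theta$ is $\Delta^{-1/2}A^1S^{1/2}B^\top$. The projection $P$ orthogonal to the range of $B'$ annihilates the rows of the first unfolding of $\Theta'$. Therefore

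$$
p\|E\|_F^2\ge\tfrac12Ns_r\operatorname{tr}(N^{1-k}B^\top PB),\qquad N^{1-k}B^\top PB=I-Q^\top Q+\tilde O(N^{-1/2}).
$$

The matrix $B^\top PB$ is positive semidefinite. With (11) and the assumption on $s_r$, we get $\|I-Q^\top Q\|_{\rm op}\le\delta$.

**Step 3: an upper bound on the evidence.** Write $B'_\omega\in\mathbb R^r$ for row $(\omega_2,\dots,\omega_k)$ of $B'$, and $A^1_i\in\mathbb R^r$ for row $i$ of $A^1$. Define

$$
\hat Y_\omega=\Theta'_\omega+\frac{\mathbf 1_{\Omega''}(\omega)}{p''}(Y''_\omega-\Theta'_\omega),\qquad z_i=\frac p{\sqrt\Delta}\sum_{\omega:\,\omega_1=i}\hat Y_\omega B'_\omega.
$$

Given $(A,D',A')$, the $\hat Y_\omega$ are independent with means $\Theta_\omega$. The $z_i$ are thus independent with means $QS^{1/2}A^1_i$, and their total variance is at most

$$
\frac p{p''}N^{1-k}\sum_\omega\bigl(1+\mathbf 1_{\Omega'}(\omega)+E_\omega^2\bigr)\|B'_\omega\|^2.
$$

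Apart from the factor $p/p''\le1+2\delta$, the first term contributes $rN+\tilde O(\sqrt N)$. The second contributes at most $2p'rN$ whp, by Chebyshev's inequality and the independence of $\Omega'$ and $A'$. The third contributes $\tilde O(N/(\delta\Delta))=\tilde O(\sqrt N)$ by (11).

Each centred summand of $z_i$ has $m$-th absolute moment $\tilde O(p\Delta^{-m/2})$ for $m=2,4$. So $z_i$ has fourth central moment $\tilde O(1)$, and Chebyshev's inequality gives, whp,

$$
\sum_i\|z_i-QS^{1/2}A^1_i\|^2\le rN+C\delta N.\tag{12}
$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^r$. Let $\pi_1$ be the average of the densities

$$
A^1\mapsto\prod_i|\det(\tilde QS^{1/2})|\,\varphi(z_i-\tilde QS^{1/2}A^1_i)
$$

over the invertible $\tilde Q$ with entries in $[-2,2]\cap N^{-k}\mathbb Z$. There are at most $N^C$ of these. The one nearest to $Q$ satisfies (12), with a larger $C$, and has $\log|\det\tilde Q|\ge-C\delta$. Since $\|A^1\|_F^2=rN+\tilde O(\sqrt N)$,

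$$
\log\frac{\pi_1(A^1)}{\gamma(A^1)}\ge\frac N2\sum_h\log s_h-C\delta N.
$$

Construct $\pi_j$ in the same way for each mode. Applying (10) to $\prod_j\pi_j$ gives $\log Z_*\le F+C\delta N$. ∎

### B.2 A Statistic That Counts Components

Extend $Y$ by zero outside $\Omega$. Let $b=(b_1,\dots,b_m)$, where each $b_g$ is a tensor product of $k-1$ vectors in $\{\pm1\}^N$. For a tensor $X$, define an $N\times m$ matrix $X[b]$, and a statistic $G_m$ of the data, by

$$
X[b]_{ig}=\Delta^{-1/2}\sum_{\omega:\,\omega_1=i}X_\omega\,b_g(\omega_2,\dots,\omega_k),\qquad G_m=\max_b\min_{\|w\|_2=1}\frac{\|Y[b]w\|_1}N.
$$

The statistic $G_m$ plays the role of an $m$-th singular value.

**Lemma B.1.** *Let $\Omega$ be regular and $1\le m\le r+1$. There is $c_0=c_0(k,r)>0$ such that each statement below holds with $P_{s,\sigma}$-probability at least $1-e^{-c_0N}$.*

1. *For any $(s,\sigma)$: either $\|Y\|_\infty>N$ or $G_m\ge c\sqrt{u_m}-1$.*
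2. *For $\sigma\le3$ and $u_{r+1}=0$: $G_m\le C(1+\sqrt{u_m})+\tilde O(\sqrt{u_1/\Delta})$.*

*Proof.* Order the components by decreasing scale.

For the first statement, assume $u_m>0$ and take $b_g=\bigotimes_{l\ge2}\operatorname{sign}(a^l_g)$. Condition on everything except $a^1_1,\dots,a^1_m$. Row $i$ of $Y[b]$ is then a fixed vector plus $M_i(\sqrt{u_h}\,a^1_{ih})_{h\le m}$, where

$$
(M_i)_{gh}=\frac1\Delta\sum_{\omega\in\Omega:\,\omega_1=i}\prod_{l\ge2}\operatorname{sign}(a^l_{\omega_lg})\,a^l_{\omega_lh}.
$$

Let $\kappa=(2/\pi)^{(k-1)/2}$ and $\bar M_{gh}=\prod_{l\ge2}N^{-1}\langle\operatorname{sign}(a^l_g),a^l_h\rangle$. Outside an event of probability $e^{-cN}$, sub-Gaussian concentration gives $\|\bar M-\kappa I\|_{\rm op}\le\kappa/4$ and $\|a^l_h\|\le2\sqrt N$ for $h\le m$ and $l\ge2$. By (7), some $n\ge N/2$ of the $M_i$ then have least singular value at least $\kappa/2$.

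For a fixed unit vector $w$, the corresponding entries $X_i$ of $Y[b]w$ are independent Gaussians with standard deviation at least $\varsigma=\kappa\sqrt{u_m}/2$. Bounding their densities gives $\mathbb Ee^{-10|X_i|/\varsigma}\le1/10$, whatever their means. Hence

$$
\Pr\Bigl(\sum_i|X_i|\le n\varsigma/10\Bigr)\le(e/10)^n\le e^{-N/2}.
$$

When $\|Y\|_\infty\le N$, the map $w\mapsto\|Y[b]w\|_1/N$ is $\sqrt mN^k$-Lipschitz. A union bound over an $N^{-2k}$-net of the sphere, of size at most $N^C$, proves the statement.

For the second statement, let $\|X\|_\square$ be the maximum of $\langle X,x^1\otimes\dots\otimes x^k\rangle$ over sign vectors. For all $b$ and unit $w$,

$$
\|X[b]w\|_1/N\le\sqrt m\,\|X\|_\square/(N\sqrt\Delta).
$$

Split the signal as $\sigma\Theta=X_<+X_\ge$, according to whether $h<m$. Then

$$
Y=pX_<+pX_\ge+(\mathbf 1_\Omega-p)\,\sigma\Theta+\sigma\mathbf 1_\Omega\varepsilon,
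$$

with entrywise products. For every $b$, the matrix $X_<[b]$ has rank below $m$, and we choose $w$ in its kernel. Outside an event of probability $e^{-cN}$, the first $r$ columns in every mode have norm at most $2\sqrt N$. In that case $\|pX_\ge\|_\square\le C\sqrt{u_m}\,N\sqrt\Delta$, and (3) bounds the norm of the third term by $\tilde O(\sqrt{u_1/\Delta})N\sqrt\Delta$. A union bound over the $2^{kN}$ choices of signs gives $\|\mathbf 1_\Omega\varepsilon\|_\square\le CN\sqrt\Delta$ with probability at least $1-e^{-N}$. ∎

### B.3 Proof of Proposition 3.2

Condition on a regular $\Omega$. By Lemma B.1 and (9), whp the data lie in the set $\mathcal T$ defined by

$$
\|Y\|_\infty\le N,\qquad G_1\le C(1+\sqrt{s_1^*}),\qquad G_{r+1}\le C\Lambda^C,\qquad G_r\ge c\sqrt{s_r^*}-1,
$$

where the last condition is omitted if $r=0$.

Suppose that $\sigma\le3$ and $P_{s,\sigma}(\mathcal T)>e^{-c_0N}$. Then $\mathcal T$ meets each event of Lemma B.1. The first statement of that lemma gives $u_1\le C(1+s_1^*)$ and $u_{r+1}\le C\Lambda^C$. If $r\ge1$ and $u_r=0$, the second statement and (9) give $c\sqrt{s_r^*}-1\le C\Lambda^C$, contrary to the assumption on $s_r^*$. So $(s,\sigma)$ satisfies the conclusions of item 2.

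Round each point of $\mathcal R$ by moving $\log\sigma$, and $\log s_h$ for each nonzero $s_h$, to the nearest multiple of $N^{-k-2}$. The resulting grid $\mathcal G$ has at most $N^{CH}$ points. Under the true law,

$$
\mathbb E\bigl[\mathbf 1_{\mathcal T}\,Z_{s',\sigma'}/Z_*\bigr]=P_{s',\sigma'}(\mathcal T).
$$

We apply Markov's inequality, as in the no-hypercompression inequality (Grünwald, 2007), and take a union bound. Whp,

$$
\log Z_{s',\sigma'}\le\log Z_*+\log P_{s',\sigma'}(\mathcal T)+CH\log N\quad\text{for all }(s',\sigma')\in\mathcal G.\tag{13}
$$

It remains to control the rounding. Let $(s,\sigma)\in\mathcal R$ have $\log Z_{s,\sigma}\ge-N^{k+1}$, posterior $\nu$ and grid point $(s',\sigma')$. By (4), both $\mathbb E_\nu\|Y/\sigma-\Theta\|_\Omega^2$ and $\mathrm{KL}(\nu\|\gamma)$ are $O(N^{k+1})$. The Gibbs variational inequality gives $\mathbb E_\nu\|A\|_F^2\le4\,\mathrm{KL}(\nu\|\gamma)+2kNH=O(N^{k+1})$.

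For each $s_h>0$, multiply $a^1_h$ by $\sigma\sqrt{s_h}/(\sigma'\sqrt{s_h'})=1+O(N^{-k-2})$, and call the new law $\nu'$. The signal $\sigma\Theta$ has the same law under $(\nu,s,\sigma)$ as its counterpart under $(\nu',s',\sigma')$. Each of the three terms of (4) therefore changes by $O(1/N)$, and

$$
\log Z_{s',\sigma'}\ge\mathcal L(\nu',s',\sigma')\ge\log Z_{s,\sigma}-1.
$$

Item 1 follows from (13). If $\log Z_{s,\sigma}\ge\log Z_*-c_0N/2$, then (13) also gives $P_{s',\sigma'}(\mathcal T)>e^{-c_0N}$. Rounding preserves zeros and changes each $u_h$ by a factor at most two, so item 2 follows. ∎

### B.4 Proof of Proposition 3.3

We may assume that $h$ is active, and we use the notation of Section 2.3 and (6). Put $K=16k(1+s)$ and $I_j=\{i:\tau^j_i\le K\}$. Appendix A.2 showed that $\sum_i\tau^j_i\le2sN$. Hence at most $k(2sN/K)\,2\Delta\le N\Delta/4$ observations lie outside $I=\prod_jI_j$. This box is large, so $R:=\|\rho\|^2_{\Omega\cap I}/\Delta\ge N/20$. Define

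$$
D_i=\Delta^{-1/2}\sum_{\omega\in\Omega\cap I:\,\omega_1=i}\rho_\omega\prod_{l\ge2}\xi^l_{\omega_l},\qquad\beta_\omega=\sqrt{s/\Delta}\prod_{l\ge2}a^l_{\omega_lh}.
$$

Let $q_t$ be the law obtained from $\hat q$ by adding $tD$ to $a^1_h$. It need not belong to the variational family, but its ELBO is still at most $\log Z_{\hat s,\hat\sigma}$.

The transformation has Jacobian one. Moreover $D$ is centred and independent of $A^1$, with $\mathbb E\|D\|^2=R$. So the KL term increases by $t^2R/2$. Since $\Theta_\omega$ increases by $tD_{\omega_1}\beta_\omega$, the ELBO increases by $tL_1-t^2L_2/2$, where

$$
L_1=\sum_{\omega\in\Omega}\mathbb E\bigl[(Y_\omega/\hat\sigma-\Theta_\omega)\beta_\omega D_{\omega_1}\bigr],\qquad L_2=R+\sum_{\omega\in\Omega}\mathbb E\bigl[D_{\omega_1}^2\beta_\omega^2\bigr].
$$

A polynomial $P$ of degree $d$ in Gaussian variables satisfies $\|P\|_4\le3^{d/2}\|P\|_2$ (Janson, 1997, Chapter 5). Thus $\mathbb E[D_i^2\beta_\omega^2]\le9^{k-1}\,\mathbb ED_i^2\,\mathbb E\beta_\omega^2$. The values $\mathbb E\beta_\omega^2$ sum to $\tau^1_i$ over slice $i$, and $D_i=0$ unless $\tau^1_i\le K$. Hence $L_2\le(1+9^{k-1}K)R$.

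The variable $(Y_\omega/\hat\sigma-\Theta_\omega)\beta_\omega$ involves only the rows $\omega_1,\dots,\omega_k$. Only the summand of $D_{\omega_1}$ with index $\omega$ can therefore contribute to $L_1$. Let $\bar\theta_\omega=\mathbb E[a^1_{\omega_1h}\beta_\omega]$ be the mean of component $h$. We separate this component from the others and use the identities $\mathbb E[a\xi\mid\text{other columns}]=\sqrt v$ and $\mathbb E[a^2\xi]=2\sqrt v\,\mathbb Ea$. This gives

$$
L_1=\frac{\sqrt s}\Delta\sum_{\omega\in\Omega\cap I}\rho_\omega\bigl(\rho_\omega-(2^{k-1}-1)\bar\theta_\omega\bigr)\prod_{l\ge2}\sqrt{v^l_{\omega_l}}.
$$

On $I$, each $v^l_i$ lies in $[1/(1+K),1]$. Also $\|\bar\theta\|^2_{\Omega\cap I}\le\sum_{i\in I_1}\alpha^1_i\tau^1_i\le KN$. By Cauchy–Schwarz,

$$
L_1\ge\sqrt s\,R\Bigl((1+K)^{-(k-1)/2}-2^{k-1}\sqrt{20K/\Delta}\Bigr)\ge\tfrac12\sqrt s\,R\,(1+K)^{-(k-1)/2},
$$

because $(1+K)^k=O(\sqrt N)=o(\Delta)$. At $t=L_1/L_2$, the ELBO increases by $L_1^2/(2L_2)\ge cNs/(1+s)^k$. ∎

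### B.5 Proof of Theorem 3.1

We first show that $H$ components cannot absorb the noise. Let $\mathcal X$ be the set of sums of $H$ rank-one tensors whose factors have entries in $[-N,N]$. Whp,

$$
\|Y-X\|^2_{\Omega\cap I}\ge|\Omega\cap I|/2\quad\text{for all }X\in\mathcal X\text{ and all large boxes }I.\tag{14}
$$

To see this, fix $X$ and $I$, and condition on the true factors and a regular $\Omega$. The left side stochastically dominates a $\chi^2_n$ variable with $n=|\Omega\cap I|\ge N^2/4$. It is thus below $2n/3$ with probability at most $e^{-n/36}$. There are at most $2^{kN}$ boxes, and $\mathcal X$ has a $1$-net in Frobenius norm of size $\exp(O(NH\log N))=\exp(o(N^2))$. A union bound proves (14).

Set $\delta=c_*p^{1/k}\Lambda^{-K_*}$, with constants $c_*\le1/2$ and $K_*$ chosen below. Since $p^{1/k}\ge N^{-1/3}$ and $\Lambda=O(\log N)$, we have $\delta\ge N^{-2/5}$. For $C_0$ large enough, (5) implies the assumptions of Propositions 3.1 and 3.2. We work on the event where $\Omega$ is regular, their conclusions hold, and (14) holds. Take any maximizer, with value $\hat{\mathcal L}$, and order its scales decreasingly.

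The second bound of Proposition 3.1 and (4) give

$$
\hat\sigma\le e^{0.55}<2,\qquad\mathrm{KL}(\hat q\|\gamma)\le N^{k+1},\qquad\log Z_{\hat s,\hat\sigma}\ge-N^{k+1}.
$$

Lemma 2.1 and Theorem 2.1 then place $(\hat s,\hat\sigma)$ in $\mathcal R$. By Propositions 3.1 and 3.2,

$$
\log Z_*-C\delta N\le\hat{\mathcal L}\le\log Z_{\hat s,\hat\sigma}\le\log Z_*+\delta N.\tag{15}
$$

For $c_*$ small, item 2 of Proposition 3.2 applies. At least $r$ components are active, and $\hat\sigma^2\hat s_1\le C(1+s_1^*)$. If $H=r$, we are done. Otherwise we also have $\hat\sigma^2\hat s_{r+1}\le C\Lambda^C$.

The mean of each active column has norm at most $\sqrt N$ by Lemma 2.1, and $\hat\sigma^2\hat s_1/\Delta\le C\log N$. Hence $X=\hat\sigma\,\mathbb E_{\hat q}\Theta$ belongs to $\mathcal X$. Increasing $\sigma$ with $\sigma^2s$ fixed cannot increase the ELBO, so

$$
\hat\sigma^2\ge\frac{\mathbb E_{\hat q}\|Y-\hat\sigma\Theta\|_\Omega^2}{|\Omega|}\ge\frac{\|Y-X\|_\Omega^2}{|\Omega|}\ge\frac12.
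$$

Thus $\hat s_{r+1}\le C\Lambda^C\le N^{1/(2k)}$. Moreover, (14) and $\hat\sigma\le2$ give $\|\rho\|^2_{\Omega\cap I}\ge|\Omega|/16\ge N\Delta/20$ on every large box.

Suppose that component $r+1$ is active. Theorem 2.1 gives $\hat s_{r+1}\ge p^{1/k}/(16k)$, and Proposition 3.3 yields

$$
\log Z_{\hat s,\hat\sigma}-\hat{\mathcal L}\ge c_1\,p^{1/k}\Lambda^{-K_1}N.
$$

The constants $c_1$ and $K_1$, like $C$ in (15), do not depend on $c_*$ or $K_*$. Taking $K_*=K_1$ and $c_*<c_1/(C+1)$ contradicts (15). Exactly $r$ components are therefore active. ∎

### B.6 Proof of Corollary 3.1

When $p=1$, the matrix $T$ of Appendix A.1 does not depend on the row. At a maximizer, all rows of a given mode thus share one covariance. Applying an orthogonal transformation to each mode keeps such a distribution in its family, and preserves the ELBO if $Y$ is transformed in the same way. The set of optimal $(s,\sigma)$ is therefore invariant under these transformations of $Y$.

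The noise is invariant in law, so we may replace the deterministic frames by the uniformly distributed frames $U^j=A^j((A^j)^\top A^j)^{-1/2}$, where $A^j\in\mathbb R^{N\times r}$ is standard Gaussian. We have $\|A^j-\sqrt NU^j\|_F=O_P(1)$. Since $s^*$ is fixed, the signal built from the $U^j$ differs from that of Theorem 3.1 by a tensor $E$ with $\|E\|_F=O_P(1)$.

Given $A$, let $f_U$ and $f_A$ be the probabilities of failure under these two signals. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives $f_U^2\le e^{\|E\|_F^2}f_A$. By Theorem 3.1, $f_A\to0$ in probability. The same then holds for $f_U$, and bounded convergence completes the proof. ∎
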